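# Forgetting the Anchor Words: A Computational Threshold for Unlearning in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable topic models can be learned in polynomial time because every topic has an anchor word, which has probability at least $p$ in that topic and zero in the others. Existing unlearning guarantees cover only requests too small to disturb the anchors. We ask what happens when a request removes them. With unlimited computation, $\Omega(m)$ of the $m$ training documents can be unlearned while the model still fits the document distribution. In polynomial time, we show that the deletion capacity of well-conditioned models is $pm$ up to a logarithmic factor, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The hardness holds even if the unlearner is given the whole corpus and the true topics, and even if the retraining procedure that it imitates has unlimited time. Fine-tuned models face no such barrier: they can be unlearned exactly and efficiently, with a capacity that does not depend on $p$.

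## 1 Introduction

Machine unlearning asks for a model that is distributed as though certain data had never been collected (Cao & Yang, 2015). Its theory measures an algorithm by its deletion capacity, the number of examples that can be removed before accuracy suffers (Sekhari et al., 2021). An unlearner seems well placed computationally, since it starts from a good model and the data have changed only slightly.

Wei et al. (2024) brought this theory to pre-training and fine-tuning by studying topic models. These models have an unusual feature. Fitting them is NP-hard in general, and becomes tractable through a few anchor words (Arora et al., 2012b; 2013). Wei et al. keep requests small enough that the learned anchors can be reused. But an anchor may be a rare word, such as a name, and a request may well cover every document that mentions it. Such a request barely changes the corpus, yet it removes the reason the corpus was easy to learn from.

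*Can a model efficiently forget the data that made it efficiently learnable?*

The hardness of fitting topics from scratch does not answer this question. The unlearner has already seen the anchors and knows topics that fit the remaining documents. We show that the answer is nevertheless no. Many sets of topics may fit equally well, and the unlearner must hide which one the deleted documents pointed to. Hiding this is intractable.

### 1.1 Overview of Results

We consider $m$ documents over $n$ words and $r$ topics, and measure a model by its distance from the true document distribution. The informal statements treat accuracy and conditioning as small constants. Without a limit on running time, the deletion capacity is $\Omega(m)$ (Proposition 1).

**Main Result 1** (Informal version of Theorem 1). *A polynomial-time algorithm exactly unlearns $\Omega(pm/\log n)$ documents, whatever the number of topics and their frequencies.*

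**Main Result 2** (Informal version of Theorem 2). *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm can $(\epsilon,\delta)$-unlearn more than $O(pm)$ documents. This holds even if it knows the true model and the retraining reference is computationally unbounded.*

**Main Result 3** (Informal version of Theorem 3). *If only the fine-tuned predictor is released, a polynomial-time algorithm exactly unlearns $\Omega(qm)$ documents, where $q$ is the frequency of the rarest topic used by the task. No anchor needs to survive.*

Polynomial time thus costs a factor of about $1/p$ in capacity, which can be any polynomial in $n$. Wei et al. suggested that task-specific unlearning is easier than unlearning the base model, on the evidence of two achievable bounds. When $p\ll q$, our results make this a separation against all efficient algorithms.

## 2 Topic Models

### 2.1 Problem Description

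We write $\Delta_r$ for the probability simplex and $\|\cdot\|_1$ for the sum of the absolute values of the entries. A matrix is *stochastic* if its columns are probability vectors.

A topic model consists of a stochastic matrix $A^\star\in\mathbb R^{n\times r}$ and a distribution $\mathcal D$ on $\Delta_r$. A document draws $W\sim\mathcal D$ and then draws its words independently from $A^\star W$. As in Wei et al., documents have two words; Appendix D treats longer ones. Put $R^\star=\mathbb E[WW^\top]$ and $\pi=\mathbb E[W]$, and assume that every $\pi_k>0$. The law of a document is
$$Q^\star=A^\star R^\star A^{\star\top}=A^\star\operatorname{diag}(\pi)K,\qquad K:=\operatorname{diag}(\pi)^{-1}R^\star A^{\star\top}.$$
The row $K_k$ is the law of the second word, given that the first came from topic $k$.

**Assumption 1** ($p$-separability). Every topic $k$ has a word $s_k$ with $A^\star_{s_k,k}\ge p$ and $A^\star_{s_k,l}=0$ for $l\ne k$.

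**Assumption 2** ($\beta$-conditioning). For all $z\in\mathbb R^r$, we have $\|z^\top K\|_1\ge\beta\|z\|_1$.

The rows of $K$ are the normalized anchor rows of $Q^\star$, so Assumption 2 is a linear, $\ell_1$ form of the usual robust-simplex condition. Let $\mathfrak M(n,r,p,\beta)$ be the class of models that satisfy both assumptions.

An algorithm outputs $\theta=(A,R)$, where $A\in\mathbb R^{n\times r}$ is stochastic and $R\in\mathbb R^{r\times r}$ has nonnegative entries that sum to one. Its loss is
$$h(\theta)=\|ARA^\top-Q^\star\|_1 .$$
Wei et al. use the entrywise error in $A^\star$. That loss cannot be used past the anchors, because the retained documents need not determine $A^\star$. They do still determine $Q^\star$ approximately.

### 2.2 Downstream Adaptation

A task $\mathcal T$ gives a convex loss $\ell_{\mathcal T}(B)$ on predictors $B\in\mathbb R^n$, such as the average logistic loss on labelled documents. We assume that it can be evaluated efficiently and is $L_{\mathcal T}$-Lipschitz in $\ell_1$. Head tuning on the true topics gives $w^\star\in\arg\min_w\ell_{\mathcal T}(A^\star w)$ and $B^\star=A^\star w^\star$. Let $q=\min\{\pi_k:w^\star_k\neq0\}$.

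We measure a released predictor by
$$h_{\mathcal T}(B)=|\ell_{\mathcal T}(B)-\ell_{\mathcal T}(B^\star)|+\min_w\|B-A^\star w\|_1 .$$
The second term rules out predictors that ignore the topics. If $w\mapsto\ell_{\mathcal T}(A^\star w)$ is strongly convex, then $h_{\mathcal T}(B)\to0$ forces $B\to B^\star$.

## 3 Unlearning

The learner $\mathcal A(S)$ returns a model together with any statistics it likes, possibly the whole corpus $S$. Given a forget set $S_f\subseteq S$, the unlearner returns $\mathcal U(S_f,\mathcal A(S))$. The *retraining reference* on a retained corpus $F$ is $\mathcal R(F)=\mathcal U(\emptyset,\mathcal A(F))$.

Two random outputs are *$(\epsilon,\delta)$-indistinguishable* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. The next definition is that of Wei et al., with a general accuracy $\alpha\in(0,1)$.

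**Definition 1** (Deletion capacity). The pair $(\mathcal A,\mathcal U)$ *has deletion capacity $T$ at accuracy $\alpha$* on a class if the following hold for every model in the class, where $S$ consists of $m$ independent documents.

1. With probability at least $0.9$ over $S$, for every $S_f$ with $|S_f|\le T$, the outputs $\mathcal U(S_f,\mathcal A(S))$ and $\mathcal R(S\setminus S_f)$ are $(\epsilon,\delta)$-indistinguishable.
2. $\mathbb E\big[\max_{|S_f|\le T}h(\mathcal U(S_f,\mathcal A(S)))\big]\le\alpha$.

Unlearning is *exact* if $\epsilon=\delta=0$.

**Definition 2** (Efficiency). The pair is *efficient* if computing $\mathcal U(S_f,\mathcal A(S))$ takes expected time $\operatorname{poly}(n,m)$ whenever $S$ is drawn from a model in the class, however $S_f$ is chosen.

This definition charges only for computations that are actually run. A retained corpus need not resemble a sample from a separable model, so $\mathcal R$ may take exponential time on it. Hardness of retraining therefore does not by itself rule out an efficient pair.

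Let $Q^F$ be the empirical distribution of the documents in $F=S\setminus S_f$. With $t=|S_f|/m$ we have $Q^S=(1-t)Q^F+tQ^{S_f}$. This identity and Cauchy–Schwarz give
$$\|Q^F-Q^S\|_1\le 2|S_f|/m,\qquad \mathbb E\|Q^S-Q^\star\|_1\le n/\sqrt m. \tag{1}$$
Our algorithms store the co-occurrence counts, subtract the forgotten documents, and apply a fixed function to $Q^F$. This is the summation method of Cao & Yang (2015), and it is automatically exact. The difficulty is to find a function that is both accurate and efficient.

## 4 Learning and Unlearning Topic Models

### 4.1 Unlearning Algorithm and Guarantees

With unlimited time, anchors play no role.

**Proposition 1.** *If $m\ge64n^2/\alpha^2$, an exact pair has deletion capacity $\alpha m/8$ at accuracy $\alpha$ on the class of all models with $r$ topics.*

*Proof.* Fix a finite $\alpha/4$-net of the matrices $ARA^\top$, and output the member closest to $Q^F$. Its loss is at most $2\|Q^F-Q^\star\|_1+\alpha/4$. Now apply (1). ∎

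An efficient algorithm has to use the anchors. However, a request of size close to $pm$ can erase some of them entirely and make other rare words look like anchors. Algorithm 1 handles this by limiting how heavily it relies on each word. It uses the smoothed negative entropy
$$\varphi(x)=\sum_{j=1}^n\Big(x_j+\frac1n\Big)\log(1+nx_j),\qquad x\in\Delta_n .$$

> **Algorithm 1** (Unlearning the base model). *Input:* stored counts, forget set $S_f$, tolerance $\eta$.
>
> 1. Form $Q^F$, its row sums $\tilde P_i$, and its normalized rows $\tilde y_i$ (uniform if $\tilde P_i=0$).
> 2. Maximize $\sum_i\nu_i\varphi(\tilde y_i)$ over $\nu\in\Delta_n$, subject to $\nu\le2\tilde P/p$ and $\|\sum_i\nu_i\tilde y_i-\tilde P\|_1\le7\eta/p$. If this is infeasible, return a fixed model.
> 3. Run a constant-factor $r$-median algorithm in $\ell_1$ on the points $\tilde y_i$ with weights $\nu_i$. Let the rows of $\hat K$ be the centres and let $\hat\pi$ be the cluster weights.
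> 4. Choose a stochastic $\hat A$ that minimizes $\|\hat A\operatorname{diag}(\hat\pi)\hat K-Q^F\|_1$.
> 5. Choose a symmetric $\hat R\ge0$ with $\|\hat R\|_1=1$ that minimizes $\|\hat A\hat R\hat A^\top-Q^F\|_1$. Return $(\hat A,\hat R)$.

**Theorem 1** (Efficient Unlearning on the Base Model). *There is an absolute constant $c>0$ such that the following holds. Let $\eta=c\alpha^2\beta^3p/\log(n+1)$ and $m\ge(8n/(\alpha\eta))^2$. Then Algorithm 1 is exact and has deletion capacity*
$$\frac{\eta m}{4}=\Omega\Big(\frac{\alpha^2\beta^3\,pm}{\log n}\Big)$$
*at accuracy $\alpha$ on $\mathfrak M(n,r,p,\beta)$. After reading the request, it runs in time $\operatorname{poly}(n,\log m)$.*

**Proof sketch.** The full proof is in Appendix A. The cap on $\nu$ keeps the weighted error of the rows at $O(\eta/p)$. The second constraint forces $\nu$ to use each topic in about the right proportion. Among such weightings, strong convexity of $\varphi$ favours those that sit on the vertices $K_k$. Clustering finds these vertices on average, and two linear programs complete the model.

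### 4.2 Hardness Beyond the Anchor Words

**Theorem 2** (Hardness of Unlearning on the Base Model). *There are absolute constants $\alpha_0,C>0$ such that the following holds. Fix $\epsilon\ge0$, $\delta\le e^{-\epsilon}/10$ and a rational $\alpha\in(0,\alpha_0]$. Let the rational $p=p(n)\in(0,1/2]$ and the integer $m=m(n)\le\operatorname{poly}(n)$ be computable in time $\operatorname{poly}(n)$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient pair has deletion capacity*
$$C\alpha\,pm$$
*at accuracy $\alpha$ on $\mathfrak M(n,r,p,1/15)$ for all large $n$ and all $r\le n$.*

*This remains true if $\mathcal A$ and $\mathcal U$ are also given $(A^\star,\mathcal D)$, and $\mathcal R$ is replaced by an arbitrary randomized function of the retained corpus.*

The theorem applies in particular when $m$ is large enough for Theorem 1, so that learning is easy. For fixed $\alpha$ and $\beta\le1/15$, the two theorems match up to a factor of $O(\log n)$.

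**Proof sketch.** The full proof is in Appendix B. It has two parts.

*One corpus with several explanations.* From two formulas $\phi$ and $\psi$ we build a co-occurrence matrix $G$. A satisfying assignment of either formula gives well-conditioned topics that generate exactly $G$. Conversely, any model within a small constant of $G$ yields a nearly satisfying assignment of one of the formulas. This rigidity comes from the fact that Hadamard matrices of orders 4 and 8 exist, while those of orders 5, 6 and 7 do not. We give each topic an anchor of weight $p$ and delete the documents that contain an anchor. The law of what remains does not depend on which assignment was used.

*Forgetting converts one witness into another.* The unlearner's output has nearly the same law whether we start from an assignment of $\phi$ or one of $\psi$. So in at least one of the two directions, it turns an assignment of one formula into an assignment of the other. A tournament argument, due to Ko (1983) in another setting, then gives a short list of solved formulas from which all others can be solved.

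## 5 Unlearning with Respect to a Downstream Task

If the base model and the head are both released, and the base must stay accurate, Theorem 2 applies unchanged. Wei et al. propose releasing only their product $B$. The ideal product $B^\star$ depends on the topics only through their span, so there is no need to choose among nonnegative factorizations.

> **Algorithm 2** (Unlearning for task $\mathcal T$). *Input:* stored counts, forget set $S_f$, radius $b$.
>
> Form $Q^F$. Minimize $\ell_{\mathcal T}(Q^Fz)$ over $\|z\|_\infty\le b$, to within $\alpha/3$. Return $\hat B=Q^F\hat z$.

**Theorem 3** (Efficient Unlearning on the Downstream Task). *Suppose that Assumption 2 holds, that $b\ge\|w^\star\|_\infty/(\beta q)$, and that $m\ge(3(1+L_{\mathcal T})bn/\alpha)^2$. Then Algorithm 2 is exact, runs in polynomial time, and has deletion capacity*
$$\frac{\alpha m}{6(1+L_{\mathcal T})\,b}$$
*at accuracy $\alpha$ for the loss $h_{\mathcal T}$. Separability is not required.*

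**Proof sketch.** The full proof is in Appendix C. Conditioning lets us write $B^\star=Q^\star z^\star$ with $\|z^\star\|_\infty\le b$. Every vector $Q^\star z$ lies in the span of the true topics. Replacing $Q^\star$ by $Q^F$ moves each feasible predictor by at most $b\|Q^F-Q^\star\|_1$.

In the hard instances of Theorem 2, every topic has frequency $\Omega(\alpha/r)$. Fix $\alpha$, and consider any task with bounded $L_{\mathcal T}$ and $\|w^\star\|_\infty$. On those same corpora, the fine-tuned model has efficient capacity $\Omega(m/r)$ however small $p$ is, while the base model has efficient capacity $O(pm)$.

## 6 Related Works

**Provable unlearning.** The closest work is Wei et al. (2024), whose setting we use. They obtain capacities of order $m/(r^2\sqrt{nr})$ and $mq/(r\sqrt{nr})$ for the base and fine-tuned models. Those bounds concern parameter losses, so they are not directly comparable with ours. Known limits on unlearning concern statistical error (Sekhari et al., 2021; Huang & Canonne, 2023; Regehr et al., 2026) or memory (Radić et al., 2026). Allouah et al. (2024) define deletion capacity under a time budget, and Van Waerebeke et al. (2025) compare the optimization costs of unlearning and retraining. We know of no earlier complexity-theoretic gap in deletion capacity for a class that is efficiently learnable. A related phenomenon in privacy is the cryptographic hardness of producing synthetic data (Dwork et al., 2009; Ullman & Vadhan, 2011).

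**Nonnegative factorization.** Vavasis (2009) proved that nonnegative factorization is NP-hard; see also Arora et al. (2012a) and Shitov (2017). Our reduction needs constant error, constant conditioning, and one symmetric matrix shared by all witnesses, so we give a separate construction. Linear programs for finding anchors appear in Bittorf et al. (2012) and Gillis & Luce (2014). Their robustness guarantees bound the noise in every row, which a large deletion request need not respect.

**Selecting witnesses.** Ko (1983) used tournaments to show that P-selective sets have small circuits. Hemaspaandra et al. (1996) and Dell et al. (2013) used this idea to give evidence against computing or isolating a unique NP witness. Our last step adapts their argument. The link is that an unlearner selects a solution in a way that does not depend on the solution it was given.

## 7 Conclusion

For well-conditioned separable topic models, the anchor probability determines the polynomial-time deletion capacity up to a logarithmic factor. Past that point the retained data still suffice and a good model is still in hand, but no efficient algorithm can always produce a model that hides the deleted documents. Releasing only a fine-tuned predictor avoids the obstruction.

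Our bounds differ by a factor of $\log n$ and do not settle the dependence on $\alpha$ and $\beta$. The hardness is worst-case over the class and requires the output to have $r$ topics. We leave open how many extra topics would remove it.

## A Proof of Theorem 1

We use one outside result. Weighted metric $r$-median, with centres among the input points, has a deterministic polynomial-time constant-factor approximation (Charikar et al., 2002).

**Lemma 1.** *Let $n\ge2$, $\lambda=\log(n+1)$ and $\zeta=\sqrt{\eta\lambda/(p\beta)}\le1$. If $\|Q^F-Q^\star\|_1\le\eta$, then Algorithm 1 has loss $O(\zeta/\beta)$.*

*Proof.* Put $e=\eta/p$ and $P=Q^\star\mathbf 1$. Since $Q^\star$ is symmetric, $P=\sum_k\pi_kK_k$. Row $i$ of $Q^\star$ equals $P_iy_i$, where
$$y_i=\sum_kc_{ik}K_k,\qquad c_{ik}=A^\star_{ik}\pi_k/P_i .$$
If $P_i=0$, take any $c_i\in\Delta_r$. Note that $y_{s_k}=K_k$.

The identity $\tilde P_i(\tilde y_i-y_i)=(Q^F_i-Q^\star_i)+(P_i-\tilde P_i)y_i$ gives $\sum_i\tilde P_i\|\tilde y_i-y_i\|_1\le2\eta$. Hence
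$$\sum_i\nu_i\|\tilde y_i-y_i\|_1\le4e\qquad\text{whenever }0\le\nu\le2\tilde P/p. \tag{2}$$

*A feasible point.* Place weight $\min\{\pi_k,\tilde P_{s_k}/p\}$ on each anchor $s_k$. Since $P_{s_k}\ge p\pi_k$, these weights sum to $1-d$ with $0\le d\le e$. Add $d\tilde P$ to obtain $\nu^\circ\in\Delta_n$ with $\nu^\circ\le2\tilde P/p$. Then $\|\sum_i\nu_i^\circ y_i-P\|_1\le2e$. By (2) and $\|P-\tilde P\|_1\le e$, the point $\nu^\circ$ is feasible in Step 2.

*The optimum lies near the vertices.* Let $\nu$ be optimal and put $\pi'=\sum_i\nu_ic_i$. Feasibility and (2) give $\|(\pi'-\pi)^\top K\|_1\le12e$, so $\|\pi'-\pi\|_1\le12e/\beta$.

On the simplex, $0\le\varphi\le2\lambda$ and $\varphi$ is $\lambda$-Lipschitz in $\ell_1$. Comparing $\nu$ with $\nu^\circ$ and using (2) twice,
$$\sum_i\nu_i\varphi(y_i)\ge\sum_k\pi_k\varphi(K_k)-10e\lambda\ge\sum_k\pi'_k\varphi(K_k)-34\zeta^2 .$$
The Hessian of $\varphi$ satisfies $\sum_jz_j^2/(x_j+1/n)\ge\|z\|_1^2/2$ by Cauchy–Schwarz. Therefore
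$$\sum_kc_{ik}\varphi(K_k)-\varphi(y_i)\ge\tfrac14\sum_kc_{ik}\|K_k-y_i\|_1^2 .$$
Together these give $\sum_{i,k}\nu_ic_{ik}\|K_k-y_i\|_1=O(\zeta)$. Rounding the values of $\varphi$ to precision $e$ changes only the constant.

By (2) and the bound on $\pi'-\pi$, the $\ell_1$ transport distance between $\sum_i\nu_i\delta_{\tilde y_i}$ and $\sum_k\pi_k\delta_{K_k}$ is $O(\zeta)$.

*Clustering.* The centres $K_k$ therefore have $r$-median cost $O(\zeta)$. Moving each to its nearest input point at most doubles this cost, so Step 3 also has cost $O(\zeta)$. By the triangle inequality for transport distance, there is a matrix $\Gamma\ge0$ with row sums $\hat\pi$ and column sums $\pi$ such that
$$\zeta':=\sum_{l,k}\Gamma_{lk}\|\hat K_l-K_k\|_1=O(\zeta).$$

*Topics.* Choose a stochastic $A^\circ$ with $A^\circ\operatorname{diag}(\hat\pi)=A^\star\Gamma^\top$. Then $\|A^\circ\operatorname{diag}(\hat\pi)\hat K-Q^\star\|_1\le\zeta'$, so the optimum in Step 4 is at most $\zeta'+\eta$. We also have $\|\hat A\operatorname{diag}(\hat\pi)\hat K-\hat A\Gamma K\|_1\le\zeta'$. Thus
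$$\|(\hat A\Gamma-A^\star\operatorname{diag}(\pi))K\|_1\le2\zeta'+2\eta .$$
Apply Assumption 2 to each row. For the stochastic matrix $J=\Gamma\operatorname{diag}(\pi)^{-1}$, the columns of $\hat AJ$ then satisfy
$$\sum_k\pi_k\|(\hat AJ)_k-A^\star_k\|_1=O(\zeta/\beta). \tag{3}$$
Both marginals of $R^\star$ equal $\pi$, so $\|\hat AJR^\star J^\top\hat A^\top-Q^\star\|_1$ is at most twice the sum in (3). The matrix $JR^\star J^\top$ is feasible in Step 5, so the output has loss $O(\zeta/\beta)+2\eta$. ∎

*Proof of Theorem 1.* For small $c$, the bound in Lemma 1 is at most $\alpha/2$. By (1) and Markov's inequality, $\|Q^S-Q^\star\|_1\le\eta/2$ except with probability $\alpha/4$. On that event, Lemma 1 applies to all requests of size at most $\eta m/4$ at once. Otherwise the loss is at most 2. The expected maximum loss is thus at most $\alpha$.

The output is a function of $Q^F$, so unlearning is exact. Steps 2, 4 and 5 are linear programs of polynomial size. ∎

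## B Proof of Theorem 2

All implicit constants in B.1–B.3 are absolute. We use two standard facts.

- **Gap satisfiability** (Feige, 1998). Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs five times. For some $\kappa>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\kappa$ fraction of the clauses.
- **Expanders** (see Dinur, 2007). For some $h_0>0$ and every $N$, one can construct in polynomial time a bounded-degree graph on $[N]$ in which at least $h_0|I|$ edges leave every set $I$ with $|I|\le N/2$.

A *certificate* for such a formula is an assignment that violates less than a $\kappa$ fraction of its clauses.

### B.1 From two formulas to an exact cover problem

**Lemma 2.** *From formulas $\phi,\psi$ as above, with $N$ clauses each, one can construct a system of $\Theta(N)$ elements and sets with the following properties. Every set has size 1 or 4, two sets share at most one element, and every element lies in one to four sets. Moreover:*

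*(a) A satisfying assignment of either formula yields an exact cover.*

*(b) For an absolute $c_0>0$, any family of disjoint sets that misses at most $c_0N$ elements yields a certificate for $\phi$ or for $\psi$.*

*All of these maps take polynomial time.*

*Proof.* Give the formulas disjoint variables, and call their clauses $\phi_i$ and $\psi_i$. Introduce selector variables $z_1,\dots,z_N$ and the clauses $z_i\vee\phi_i$ and $\neg z_i\vee\psi_i$. In the manner of Papadimitriou & Yannakakis (1991), add two clauses expressing $z_i=z_j$ for each edge of the expander.

A satisfying assignment of either formula extends to the new one, with constant selectors. Conversely, suppose that an assignment violates $v$ of the new clauses. Then at most $v/h_0$ selectors take the minority value, so it violates $O(v)$ clauses of $\phi$ or $O(v)$ clauses of $\psi$.

Next, give each occurrence of a variable its own copy, and join the copies by a cycle of implications. Every variable had $O(1)$ occurrences, so numbers of violated clauses change only by a constant factor. Each literal now occurs at most twice, and no clause repeats a variable.

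Create one element for each clause, and one *conflict* element for each pair of opposite occurrences of a variable. For each occurrence, form a set from its clause and its at most two conflict elements. Pad this set to size 4 with fresh elements. Finally, add a singleton set for every conflict element and every padding element. The size, intersection and degree conditions hold by construction.

For (a), choose one true occurrence in each clause and cover the remaining elements by singletons. For (b), disjoint sets never represent opposite occurrences. Making the chosen occurrences true therefore satisfies every covered clause. ∎

Now add three *private* elements to each set of size 4, so that all sets have size 1 or 7. Let $\Sigma$ be the family of sets and $X$ the set of all elements. Covers will always refer to the original, non-private elements.

### B.2 The co-occurrence matrix

There is one *feature* for each $\sigma\in\Sigma$ and one for each $x\in X$. There is one *word* for each $\sigma\in\Sigma$, and two words $x^+,x^-$ for each $x\in X$. Let $r_0$ and $n_0$ be the numbers of features and words. Both are $\Theta(N)$. Define $\Phi\in\mathbb R^{n_0\times r_0}$ by its rows,
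$$\Phi_\sigma=e_\sigma,\qquad\Phi_{x^\pm}=\sum_{\sigma\ni x}e_\sigma\pm e_x,$$
and put $G=\Phi\Phi^\top$.

The matrix $G$ is nonnegative, because every element lies in some set. Its entries are $O(1)$, and each row has at most $\Delta=O(1)$ nonzero entries. Also, $G_{\sigma\sigma'}=0$ for $\sigma\neq\sigma'$. Put $Z=\|G\|_1=\Theta(r_0)$.

The matrix $\Phi$ has a left inverse $\Lambda$, given by
$$(\Lambda u)(\sigma)=u(\sigma),\qquad(\Lambda u)(x)=\tfrac12\big(u(x^+)-u(x^-)\big).$$
Both $\Phi$ and $\Lambda$ have operator norm $O(1)$.

**Lemma 3** (Completeness). *From an exact cover one can compute rational $a_1,\dots,a_{r_0}\in\Delta_{n_0}$ and weights $\omega_t=\Theta(1/r_0)$ such that*
$$G/Z=\sum_t\omega_ta_ta_t^\top,\qquad\Big\|\sum_tz_ta_t\Big\|_1\ge\frac{\|z\|_1}{15}\quad\text{for all }z .$$

*Proof.* Let each set own its private elements, and let each set in the cover own its other elements too. Every element then has one owner, and $\sigma$ owns $d_\sigma\in\{0,1,3,7\}$ elements.

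Let $H$ be a block-diagonal orthogonal matrix with one block for each $\sigma$. The rows of this block are indexed by $\sigma$ and the elements it owns. The block is a Sylvester–Hadamard matrix of order $d_\sigma+1$, divided by $\sqrt{d_\sigma+1}$, with row $\sigma$ positive.

Consider a column of $\Phi H$ in the block of $\sigma$, multiplied by $\sqrt{d_\sigma+1}$. It equals 1 at the word $\sigma$. On the pair $(x^+,x^-)$ it equals $(2,0)$ or $(0,2)$ if $\sigma$ owns $x$, and $(1,1)$ for any other $x\in\sigma$. It vanishes elsewhere. So $\Phi H\ge0$, and this column $t$ has sum $D_t=(1+2|\sigma|)/\sqrt{d_\sigma+1}$.

Put $D=\operatorname{diag}(D_t)$, let $a_t$ be the columns of $\Phi HD^{-1}$, and let $\omega_t=D_t^2/Z$. The first claim follows from $G=(\Phi H)(\Phi H)^\top$. The second holds because the left inverse $DH^\top\Lambda$ has $\ell_1\to\ell_1$ norm at most $\max_\sigma(1+2|\sigma|)=15$. ∎

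### B.3 Every approximate factorization encodes a near-cover

**Lemma 4** (Soundness). *Let $\tau\le1$, and let $U,V\in\mathbb R_{\ge0}^{n_0\times r_0}$ satisfy $\|UV^\top-G\|_1\le\tau r_0$. From $U$ and $V$ one can compute, in polynomial time, disjoint sets that miss only $O(\sqrt\tau\,r_0)$ of the original elements.*

*Proof.* We call the rank-one matrices $u_tv_t^\top$ formed from the columns the *terms*. Term $t$ has mass $\mu_t=\|u_t\|_1\|v_t\|_1$. Whenever a term is zero, we set both of its vectors to zero.

**Step 1: Confine each term to the support of $G$.** Let $e_t$ be the fraction of the mass of term $t$ that lies outside the support of $G$. Set to zero each entry of $u_t$ that is at most $\sqrt{e_t}\|u_t\|_1$, and do the same for $v_t$. A surviving product exceeds $e_t\mu_t$, so it lies in the support.

The mass removed from term $t$ is at most $(e_t+2\Delta\sqrt{e_t})\mu_t$. We have $\sum_te_t\mu_t\le\tau r_0$ and $\sum_t\mu_t=O(r_0)$. By Cauchy–Schwarz, the total error is now $O(\sqrt\tau\,r_0)$. Each $u_t$ and each $v_t$ now has at most $\Delta$ nonzero entries.

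**Step 2: Bound the factors.** Only $O(\sqrt\tau\,r_0)$ entries satisfy $(UV^\top)_{ij}>G_{ij}+1$. Set to zero every term that is positive on such an entry. A term that is positive at both $(i,j)$ and $(i',j')$ has $G_{i'j},G_{ij'}>0$, so each such entry affects at most $\Delta^2$ entries. Afterwards $E=UV^\top-G$ has entries $O(1)$ and $\|E\|_1=O(\sqrt\tau\,r_0)$. Hence $\|E\|_F^2=O(\sqrt\tau\,r_0)$.

For the analysis, rescale each term so that $\|u_t\|_1=\|v_t\|_1=\sqrt{\mu_t}$. For any word $i$, the terms with $u_t(i)+v_t(i)>0$ together occupy $O(1)$ entries. So
$$\sum_{t:\,u_t(i)+v_t(i)>0}\mu_t=O(1). \tag{4}$$
It follows that $UU^\top$ and $VV^\top$ have bounded entries, with $O(1)$ nonzero entries in each row. Thus $U$ and $V$ have operator norm $O(1)$.

**Step 3: Derive approximate identities.** Put $Y=\Lambda U$ and $Y'=\Lambda V$, with columns $y_t$ and $y'_t$. These are square matrices with operator norm at most some $C_0=O(1)$. Write $\approx$ for equality up to squared Frobenius error $O(\sqrt\tau\,r_0)$. We claim that
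$$YY'^\top\approx I,\qquad Y'^\top Y\approx I,\qquad U\approx\Phi Y,\qquad V\approx\Phi Y'. \tag{5}$$
The first relation holds because $E_1:=YY'^\top-I=\Lambda E\Lambda^\top$.

For the second, put $E_2=Y'^\top Y-I$, so that $YE_2=E_1Y$. Let $Y=\sum_j\gamma_jg_jf_j^\top$ be a full singular value decomposition.

- If $\gamma_j<1/(2C_0)$, then $\|g_j^\top E_1\|_2\ge1/2$. There are at most $4\|E_1\|_F^2$ such $j$, and each has $\|f_j^\top E_2\|_2\le C_0^2+1$.
- For every other $j$, the identity $\gamma_jf_j^\top E_2=g_j^\top E_1Y$ gives $\|f_j^\top E_2\|_2\le2C_0^2\|g_j^\top E_1\|_2$.

Summing squares gives $E_2\approx0$.

For the third, put $\Pi=I-\Phi\Lambda$, so that $\Pi G=0$. Then
$$U-\Phi Y=\Pi U\approx\Pi UY'^\top Y=\Pi E\Lambda^\top Y\approx0 .$$
The fourth relation is symmetric.

**Step 4: Decode.** Say that term $t$ *belongs to* $\sigma$ if $u_t(\sigma)v_t(\sigma)>0$. By Step 1, both of its vectors then vanish at every other set word. Give each element $x$ to the set $\sigma\ni x$ with the largest score
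$$\sum_{t\text{ belongs to }\sigma}y_t(x)\,y'_t(x).$$
The scores do not depend on the rescaling in Step 2. Select the sets that receive all of their elements. These sets are disjoint.

A set of size 7 always receives its three private elements. So an original element is missed only if it goes to a set that receives 4, 5 or 6 elements. It remains to show that there are only $O(\sqrt\tau\,r_0)$ such sets.

Fix a small absolute constant $\xi>0$. The constants in $O(\xi)$ below do not depend on it.

- A feature is *bad* if its row of $E_1$ has Euclidean norm above $\xi$.
- A term is *bad* if its row or column of $E_2$, or its column of $U-\Phi Y$ or of $V-\Phi Y'$, has Euclidean norm above $\xi$.
- A term *touches* a feature if $y_t$ or $y'_t$ is nonzero there. Each term touches $O(1)$ features.
- A set is *clean* if neither it nor any of its elements is bad or is touched by a bad term.

By (5), all but $O(\sqrt\tau\,r_0/\xi^2)$ sets are clean. Fix a clean set $\sigma$ of size 7. We show that it receives 3 or 7 elements.

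**Step 5: Each element of $\sigma$ has one owner.** Let $\mathcal N$ be the set of terms that touch $\sigma$ or one of its elements. Each $t\in\mathcal N$ has $\mu_t\ge\langle y_t,y'_t\rangle\ge1-\xi$. By (4), $|\mathcal N|=O(1)$.

For $t\in\mathcal N$ and any element $x$, nonnegativity gives
$$|y_t(x)|\le\tfrac12\big(u_t(x^+)+u_t(x^-)\big)\le\sum_{\sigma'\ni x}u_t(\sigma')+\xi ,$$
and the same holds for $y'_t$ and $v_t$. If $u_t$ vanished on all set words, we would have $\|y_t\|_2=O(\xi)$, which contradicts $\langle y_t,y'_t\rangle\ge1-\xi$. The same applies to $v_t$. Since $G$ vanishes between distinct set words, $t$ belongs to a single set $\sigma(t)$. With $c_t=u_t(\sigma(t))$ and $c'_t=v_t(\sigma(t))$, we obtain
$$|y_t(x)|\le c_t\mathbf 1[x\in\sigma(t)]+\xi,\qquad|y'_t(x)|\le c'_t\mathbf 1[x\in\sigma(t)]+\xi. \tag{6}$$
Using $\langle y_t,y'_t\rangle\ge1-\xi$ once more gives $c_t,c'_t=\Theta(1)$.

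Now let $x\in\sigma$. Since $\sum_{t\in\mathcal N}y_t(x)y'_t(x)=1+O(\xi)$, some $t\in\mathcal N$ has $|y_t(x)|,|y'_t(x)|=\Omega(1)$. By (6), $x\in\sigma(t)$. Call $\sigma(t)$ the *owner* of $x$. We claim that
$$y_{t'}(x),\ y'_{t'}(x)=O(\xi)\qquad\text{for every }t'\in\mathcal N\text{ with }\sigma(t')\neq\sigma(t). \tag{7}$$
If $x\notin\sigma(t')$, this follows from (6). Otherwise $x$ is the only common element of the two sets, and (6) gives
$$O(\xi)=\langle y'_t,y_{t'}\rangle=y'_t(x)\,y_{t'}(x)+O(\xi).$$
So $y_{t'}(x)=O(\xi)$, and the bound on $y'_{t'}(x)$ is symmetric. By (7), the owner has score $1+O(\xi)$ and every other set has score $O(\xi)$. The decoder therefore gives $x$ to its owner.

**Step 6: The owned elements carry a Hadamard matrix.** Let $X_\sigma$ be the set of elements owned by $\sigma$, and let $\mathcal N_\sigma\subseteq\mathcal N$ be the terms that belong to $\sigma$. For each $x\in X_\sigma$, the diagonal entries of $YY'^\top$ at $\sigma$ and at $x$ give
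$$\sum_{t\in\mathcal N_\sigma}c_tc'_t=1+O(\xi),\qquad\sum_{t\in\mathcal N_\sigma}y_t(x)y'_t(x)=1+O(\xi).$$
By (6), the numbers $(c_t+\xi)(c'_t+\xi)-y_t(x)y'_t(x)$ are nonnegative. They sum to $O(\xi)$, so each is $O(\xi)$. Hence there are signs $\chi_t(x)\in\{\pm1\}$ with
$$y_t(x)=\chi_t(x)c_t+O(\xi),\qquad y'_t(x)=\chi_t(x)c'_t+O(\xi).$$
For distinct $t,t'\in\mathcal N_\sigma$, equations (6) and (7) now give
$$O(\xi)=\langle y'_t,y_{t'}\rangle=c'_tc_{t'}\Big(1+\sum_{x\in X_\sigma}\chi_t(x)\chi_{t'}(x)\Big)+O(\xi).$$
The bracket is an integer, so it vanishes when $\xi$ is small. The sign vectors $(1,\chi_t)$, which have length $|X_\sigma|+1$, are therefore pairwise orthogonal.

By (7), the restriction of $\sum_{t\in\mathcal N_\sigma}y_ty_t'^\top$ to $\{\sigma\}\cup X_\sigma$ is $I+O(\xi)$. This matrix is invertible, so $|\mathcal N_\sigma|\ge|X_\sigma|+1\ge4$.

Take three of the sign vectors, $f_1,f_2,f_3$. Their length equals $\langle f_1+f_2,f_1+f_3\rangle$, and every summand of this inner product is 0 or 4. So 4 divides $|X_\sigma|+1$, and $|X_\sigma|\in\{3,7\}$. ∎

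By Lemmas 2 and 4, there is an absolute $\tau_0>0$ such that any nonnegative factorization with $r_0$ terms and error at most $\tau_0r_0$ yields a certificate for $\phi$ or for $\psi$.

### B.4 From an unlearner to small circuits

Let $C_1$ be a large absolute integer. Put $\rho=C_1\alpha$, $\alpha_0=1/(20C_1)$ and $C=20C_1$. Suppose that an efficient pair has capacity $T=C\alpha pm=20\rho pm$.

**The experiment.** Its input is a pair of distinct formulas with $N$ clauses each, and a satisfying assignment of one of them. Order the formulas lexicographically and build $G$, which then depends only on the unordered pair. Use the assignment to compute $a_t$ and $\omega_t$ as in Lemma 3.

Add anchor words $s_1,\dots,s_{r_0}$ and one filler word. Define the topics
$$A^\star_t=(1-p)a_t+p\,e_{s_t},\qquad t=1,\dots,r_0,$$
and one more topic concentrated on the filler word. Each document uses a single topic. It uses topic $t$ with probability $\rho\omega_t$, and the filler topic with probability $1-\rho$. Then $K=A^{\star\top}$. By Lemma 3 the model lies in $\mathfrak M(n,r,p,1/15)$, where $n=n_0+r_0+1$ and $r=r_0+1$.

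Sample $S$, and let $S_f$ consist of the documents that contain some $s_t$. Abort if $|S_f|>T$. Since $\mathbb E|S_f|\le2\rho pm$, this has probability at most $0.1$. Otherwise compute $\theta=\mathcal U(S_f,\mathcal A(S))$. The experiment knows the true model and can supply it to both algorithms.

**Decoding the output.** On the original $n_0$ words, $Q^\star$ equals $\rho(1-p)^2G/Z$. Restrict $ARA^\top$ to these words and multiply it by $Z/(\rho(1-p)^2)$. The result is a sum of $r_0+1$ nonnegative rank-one matrices. Discard the lightest one, and apply Lemmas 4 and 2(b). This decoder does not use the assignment.

Suppose that $h(\theta)\le10\alpha$. Then the sum is within $40Z/C_1$ of $G$, and the discarded term has mass $O(Z/r_0)=O(1)$. For large $C_1$ and $N$, the total error is at most $\tau_0r_0$. So the decoder certifies one of the two formulas.

**Lemma 5** (Witness conversion). *Fix a satisfying assignment for every satisfiable formula. Say that $\phi$ helps $\psi$ if the experiment on $\{\phi,\psi\}$, run with the assignment of $\phi$, certifies $\psi$ with probability at least $e^{-2\epsilon}/10$. Then, for large $N$, of any two distinct satisfiable formulas with $N$ clauses, one helps the other.*

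*Proof.* With either assignment, a document is deleted with probability $\rho(2p-p^2)$. It is the filler pair with probability $1-\rho$, and is otherwise drawn from $G/Z$. So the retained corpus has the same law in both experiments. Couple the corpora $S^\phi$ and $S^\psi$ so that they have the same retained corpus $F$, and call the outputs $\theta^\phi$ and $\theta^\psi$.

Let $\mathcal E$ be the event that $m-|F|\le T$ and that the indistinguishability in Definition 1 holds for both corpora. Then $\Pr[\mathcal E]\ge0.7$. By Markov's inequality, the probability that the first experiment does not abort and has $h(\theta^\phi)>10\alpha$ is at most $0.1$. So with probability at least $0.6$, the event $\mathcal E$ holds and $\theta^\phi$ certifies $\phi$ or $\psi$.

If $\Pr[\mathcal E,\ \theta^\phi\text{ certifies }\psi]\ge0.3$, then $\phi$ helps $\psi$. Otherwise $\Pr[\mathcal E,\ \theta^\phi\text{ certifies }\phi]\ge0.3$. Given corpora in $\mathcal E$, both outputs are indistinguishable from the same $\mathcal R(F)$. Applying this twice and averaging over the corpora,
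$$0.3\le e^{2\epsilon}\Pr[\mathcal E,\ \theta^\psi\text{ certifies }\phi]+(1+e^\epsilon)\delta .$$
The last term is at most $0.2$, so $\psi$ helps $\phi$. ∎

*Proof of Theorem 2.* There are $2^{O(N\log N)}$ satisfiable formulas with $N$ clauses. By Lemma 5, every nonempty collection of them has a member that helps at least half of the others. Put such a member on a list, remove it and all the formulas it helps, and repeat. The list has length $O(N\log N)$, and every satisfiable formula is either on it or helped by one of its members.

Take this list and its satisfying assignments as advice. On input $\psi$, accept if $\psi$ is on the list. Otherwise run the experiment with each listed formula, and accept if a certificate for $\psi$ appears. Each run takes expected polynomial time, so a polynomial cutoff lowers its success probability by at most $e^{-2\epsilon}/20$.

A satisfiable input is thus accepted with constant probability. A no-instance has no certificate and is never accepted. Repeating polynomially many times and fixing the random bits gives polynomial-size circuits for gap satisfiability. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$.

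The reduction never runs $\mathcal R$, and uses only that it is a randomized function of $F$. This proves the last sentence of the theorem. ∎

## C Downstream Task Proofs

*Proof of Theorem 3.* Put $g_k=w^\star_k/\pi_k$, so that $\|g\|_\infty\le\|w^\star\|_\infty/q$. By Assumption 2, the map $u^\top K\mapsto u^\top g$ is a well-defined linear functional of norm at most $b$ on a subspace of $(\mathbb R^n,\|\cdot\|_1)$. The Hahn–Banach theorem gives $z^\star$ with $Kz^\star=g$ and $\|z^\star\|_\infty\le b$. Then
$$Q^\star z^\star=A^\star\operatorname{diag}(\pi)g=B^\star .$$

Let $\eta_F=\|Q^F-Q^\star\|_1$. Every feasible $z$ has $\|(Q^F-Q^\star)z\|_1\le b\eta_F$. Comparing $\hat z$ with $z^\star$ gives
$$\ell_{\mathcal T}(\hat B)\le\ell_{\mathcal T}(B^\star)+L_{\mathcal T}b\eta_F+\alpha/3 .$$
The vector $Q^\star\hat z$ lies in the span of $A^\star$ and is within $b\eta_F$ of $\hat B$. Since $B^\star$ minimizes the loss on this span, $\ell_{\mathcal T}(\hat B)\ge\ell_{\mathcal T}(B^\star)-L_{\mathcal T}b\eta_F$. Hence
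$$h_{\mathcal T}(\hat B)\le(1+L_{\mathcal T})b\eta_F+\alpha/3 .$$
By (1), sampling and deletion each contribute at most $\alpha/3$ to the expected maximum. The output is a function of $Q^F$ and the task, so unlearning is exact. It is computed by convex minimization over a box. ∎

## D Longer Documents

With three words per document, higher moments would reveal the topics of the models in B.4. A different choice of $\mathcal D$ prevents this. For documents with $L$ words we use the reconstruction loss
$$h_{\rm doc}(A)=\mathbb E_{W\sim\mathcal D}\ \min_{u\in\Delta_r}\|A^\star W-Au\|_1 .$$

**Proposition 2.** *Let $2\le L\le\operatorname{poly}(n)$, and use the loss $h_{\rm doc}$.*

*(a) Theorem 1 holds unchanged.*

*(b) Theorem 2 holds with capacity $C\alpha Lpm$, and with other absolute constants in place of $\alpha_0$, $C$ and $1/15$.*

*(c) If $L\ge64n/\alpha^2$ and $m\ge\operatorname{poly}(n,1/\alpha)$, an exact pair with unlimited time has capacity $\Omega(\alpha m)$.*

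*Proof.* (a) Run Algorithm 1 on the first two words of each document. Taking $u=JW$ bounds the loss by the sum in (3).

(b) Keep the topics of B.4. For each original word $i$, let $g_i=\sum_jG_{ij}=\Theta(1)$ and
$$W^{(i)}=DH^\top\Phi_i^\top/g_i\in\Delta_{r_0}.$$
Then $\sum_tW^{(i)}_ta_t=G_i/g_i$, whichever cover was used. Let a non-filler document use $W^{(i)}$ with probability proportional to $\varpi_ig_i^2$, where $\varpi_i=42$ for set words and $\varpi_i=1$ otherwise.

Such a document avoids the anchors with probability $(1-p)^L$, and its words are then independent draws from $G_i/g_i$. So the law of the retained corpus does not depend on the cover, and $\mathbb E|S_f|\le\rho Lpm$.

For conditioning, the non-filler block of $R^\star$ is
$$\Theta(\rho/r_0)\cdot DH^\top\big(\Phi^\top\operatorname{diag}(\varpi)\Phi\big)HD .$$
The middle matrix is block diagonal. It equals $2I$ on the element features. On the set features, its diagonal entries are at least 44 and its off-diagonal row sums are at most 42. Its inverse therefore has $\ell_1\to\ell_1$ norm at most $1/2$. The inverses of $HD$ and $DH^\top$ also have bounded $\ell_1\to\ell_1$ norm, and $\pi_t=\Theta(\rho/r_0)$. Together with Lemma 3, this gives Assumption 2 with an absolute $\beta$.

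If $h_{\rm doc}(A)\le10\alpha$, use linear programming to approximate each $(1-p)G_i/g_i$ by a mixture of the columns of $A$, restricted to the original words. Each $i$ has probability $\Theta(\rho/r_0)$, so this gives a nonnegative factorization of $G$ with $r_0+1$ terms and error $O(\alpha r_0/\rho)$. The rest of B.4 is unchanged.

(c) Store the corpus. Replacing $A^\star W$ by a document's word frequencies changes the expected loss by at most $\sqrt{n/L}\le\alpha/8$. Minimize the resulting average over the retained documents on an $\alpha/8$-net of stochastic matrices, which has size $\exp(O(nr\log(2/\alpha)))$. Each summand lies in $[0,2]$, so deletion moves every average by at most $2|S_f|/m$. Hoeffding's inequality and a union bound over the net complete the proof. ∎
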